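# Calibration without a Held-Out Teacher: Optimal Path and Weight Selection for Trajectory Kernels

Claude

*Autonomous unpublished manuscript*

**Scope and result.** This paper strengthens the main theorem of the RELAY supplement [1, Theorem S21]. That theorem bounds the risk of a shrinkage target when its path, weight and teacher come from three disjoint donor cohorts. We construct a target that competes, with leading constant one, with the best of all $M$ paths and all weights applied to the teacher built from all $S$ donors:

$$
\mathbb E\|\widehat K-K\|_N^2\le \min_\pi\Big\{c_\pi+\frac{a_\pi v_\pi}{a_\pi+v_\pi}\Big\}+C\,\frac{\tau^2\log(2M)}{S}+\varepsilon^2 .
$$

Here $S\ge24\log(2M)+6$, $\varepsilon>0$ is an arbitrary grid tolerance, and $\tau^2\le1$ bounds the noise variance in a single direction. The procedure does not need to know $\tau$. The remainder has minimax order, and a version with polynomial dependence on $M$ holds for every $S\ge6$. Both follow from an oracle inequality for Hilbert-valued U-statistics of any order. None of the hypothetical experimental values in [1] is used.

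**Reading map.** Section A fixes the model and the benchmark. Sections B–D show how to compare two estimators using the donors from which both were computed. Section E proves the main theorems, and Section F proves the lower bounds. Section G places the results among earlier work and states their limits.

**Contents**

- A. Formal Setup and the Benchmark
- B. Exact Splitting of a Complete U-Statistic
- C. Cohort Trimming under a Variance Bound
- D. Risk Differences without Reference Donors
- E. Joint Calibration of Path and Weight
- F. Lower Bounds within the Trajectory Model
- G. Earlier Results and Remaining Limits

## A. Formal Setup and the Benchmark

### A.1. Trajectory kernels and notation

We keep the assumptions of [1]. There are $n$ problems, $T$ windows and $L$ reasoning steps, and $N=nT$. The donor matrices $Z_1,\dots,Z_S\in\mathbb R^{N\times p}$ are i.i.d., with rows of norm at most one. Entries of one donor may be arbitrarily dependent. For a fixed orthogonal projector $P$ on $\mathbb R^n$, put

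$$
X_s=(I_T\otimes P)Z_s,\qquad K=(\mathbb EX_1)(\mathbb EX_1)^\top,\qquad B=\binom S2^{-1}\sum_{s<s'}\operatorname{sym}(X_sX_{s'}^\top).
$$

Symmetric matrices carry the norm $\|A\|_N=\|A\|_F/N$.

A path is a nondecreasing surjection $\pi:\{1,\dots,T\}\to\{1,\dots,L\}$. There are $M=\binom{T-1}{L-1}$ paths. The warm-start states $H^0_1,\dots,H^0_L$ are fixed and have rows of norm at most one.

**Table 1. Quantities attached to a path.**

| Symbol | Definition |
|---|---|
| $G^0_\pi$ | Gram matrix of the stacked states $PH^0_{\pi(1)},\dots,PH^0_{\pi(T)}$ |
| $W_\pi$ | $Q_\pi\otimes P$, where $Q_\pi$ averages the windows assigned to each step |
| $K_\pi$ | $W_\pi KW_\pi$ |
| $c_\pi,\ a_\pi$ | $\lVert K-K_\pi\rVert_N^2$ and $\lVert G^0_\pi-K_\pi\rVert_N^2$ |
| $v_\pi$ | $\mathbb E\lVert W_\pi BW_\pi-K_\pi\rVert_N^2$, with all $S$ donors |
| $\mathcal C_\pi$ | $\{A\succeq0:\ W_\pi AW_\pi=A,\ \operatorname{tr}A\le N\}$ |

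Define $\mathcal C$ in the same way as $\mathcal C_\pi$, with $I_T\otimes P$ in place of $W_\pi$. These sets are closed and convex, $K\in\mathcal C$, and $K_\pi\in\mathcal C_\pi$.

### A.2. The bound to be improved

The candidate targets are the values at $B$ of the affine maps

$$
f_{\pi,\rho}(A)=(1-\rho)G^0_\pi+\rho W_\pi AW_\pi,\qquad 0\le\rho\le1.
$$

The map $A\mapsto W_\pi AW_\pi$ is an orthogonal projection that fixes $G^0_\pi$, and $\mathbb EB=K$. Hence $f_{\pi,\rho}(B)$ has risk $c_\pi+(1-\rho)^2a_\pi+\rho^2v_\pi$. With $0/0=0$, the smallest candidate risk is

$$
R^*=\min_\pi\Big\{c_\pi+\frac{a_\pi v_\pi}{a_\pi+v_\pi}\Big\}. \tag{1}
$$

The bound of [1, Theorem S21] exceeds (1) for three reasons.

1. **Teacher size.** Its variance is that of one cohort. For a third of the donors, this is at least $3v_\pi$ by [1, Theorem S3].
2. **Weight error.** It contains the term $(a+v)(\rho-\rho^*)^2$. Theorem S9 of [1] bounds this by $4e^2/(a+v)$, provided $e\le(a+v)/2$. The radius $e$ is at least of order $S^{-1/2}$, whatever the noise level.
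3. **Path error.** It concerns the selected path. Theorem S12 of [1] controls only the anchor discrepancy of that path, with an error proportional to the square root of the total variance.

### A.3. A general observation model

Let $\mathcal H$ be a real separable Hilbert space, and let $X_1,\dots,X_S$ be i.i.d. Let $h$ be a symmetric $\mathcal H$-valued kernel of order $r\ge1$ with $\mathbb E\|h\|^2<\infty$. For a set $\alpha$ of $r$ donors, write $h_\alpha$ for its kernel value. Put

$$
K=\mathbb Eh_\alpha,\qquad B=\binom Sr^{-1}\sum_\alpha h_\alpha .
$$

**Assumption W (Directional variance).** There is $\tau>0$ such that, for almost every $(x_2,\dots,x_r)$ and all $u\in\mathcal H$,

$$
\operatorname{Var}\langle u,h(X_1,x_2,\dots,x_r)\rangle\le\tau^2\|u\|^2 .
$$

For $r=1$ this holds automatically, with $\tau^2$ any positive upper bound on the top covariance eigenvalue. It also adds no restriction to the trajectory model.

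**Lemma 1 (Noise scale of a trajectory kernel).** *In the model of Section A.1, let $\sigma^2$ be the top eigenvalue of $\operatorname{Cov}(\operatorname{vec}Z_1)$. Assumption W holds whenever $\tau^2\ge\sigma^2/N$. In particular, $\tau^2=1$ is always valid. If features of distinct problems are uncorrelated, $\tau^2=1/n$ is valid.*

*Proof.* For symmetric $A$, we have $\langle A,\operatorname{sym}(X_1x^\top)\rangle_N=\langle Ax,X_1\rangle_F/N^2$. Projection does not increase the top covariance eigenvalue, and $\|x\|_F^2\le N$. The variance is therefore at most

$$
\sigma^2\|Ax\|_F^2/N^4\le\sigma^2\|A\|_N^2/N .
$$

The covariance has trace at most $N$. In the uncorrelated case it is block diagonal, with one block of trace at most $T$ for each problem. ∎

For a donor set $F$, let $\mathbb E_F$ and $\operatorname{Var}_F$ integrate over those donors with all others held fixed. Throughout, $C_r$ denotes a constant depending only on $r$, whose value may change between occurrences.

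**Lemma 2 (Weighted sums).** *Let $Y=\sum_\alpha\omega_\alpha h_\alpha$ with fixed $\omega_\alpha\ge0$, and put $\omega(s)=\sum_{\alpha\ni s}\omega_\alpha$. For disjoint donor sets $F,F'$, almost surely and for all $u$,*

$$
\operatorname{Var}_F\langle u,\mathbb E_{F'}Y\rangle\le\tau^2\|u\|^2\sum_{s\in F}\omega(s)^2 .
$$

*Proof.* Minkowski's inequality and Assumption W give $\operatorname{Var}_{\{s\}}\langle u,Y\rangle\le\tau^2\|u\|^2\omega(s)^2$. The Efron–Stein inequality [2], $\operatorname{Var}_F\le\sum_{s\in F}\mathbb E_F\operatorname{Var}_{\{s\}}$, proves the case $F'=\emptyset$. Jensen's inequality gives the general case. ∎

## B. Exact Splitting of a Complete U-Statistic

### B.1. Weights from a random donor order

To compare the losses of $f(B)$ and $f'(B)$, we need $\langle K,g(B)\rangle$ for $g=f-f'$. The direction $g(B)$ depends on every donor. We split it into $r+1$ pieces, each of which omits a set of donors. All affine maps below are continuous.

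Fix disjoint nonempty donor sets $I_0,\dots,I_r$. They need not cover the sample. For a donor set $\alpha$, let $\Lambda(\alpha)=\{c:\alpha\cap I_c\ne\emptyset\}$.

Order all donors uniformly at random. For $\Lambda\subsetneq\{0,\dots,r\}$ and $c\notin\Lambda$, let $w_c(\Lambda)$ be the probability that $I_c$ is the last of the sets $I_a$, $a\notin\Lambda$, to make its first appearance. Put $w_c(\Lambda)=0$ for $c\in\Lambda$. These weights depend only on the set sizes, and $\sum_cw_c(\Lambda)=1$.

For an affine map $g:\mathcal H\to\mathcal H$, define the observable vectors

$$
V_c(g)=\binom Sr^{-1}\sum_\alpha w_c(\Lambda(\alpha))\,g(h_\alpha). \tag{2}
$$

### B.2. The size of the pieces

**Lemma 3 (Splitting identity).** *The vector $V_c(g)$ is linear in $g$ and involves no donor of $I_c$. Moreover,*

$$
\sum_cV_c(g)=g(B),\qquad \sum_c\|V_c(g)\|\le3^{r+1}\max_F\|g(\mathbb E_FB)\|, \tag{3}
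$$

*where $F$ ranges over the $2^{r+1}$ unions of the sets $I_0,\dots,I_r$.*

*Proof.* Everything except the inequality follows directly from the definitions.

Suppose the random order begins with a given list of at most $r$ donors, forming the set $\alpha'$. The donors in the sets not yet met are still in uniformly random order. So the conditional probability that $I_c$ appears last is $w_c(\Lambda(\alpha'))$. The tower property gives

$$
\operatorname*{avg}_{\alpha\supseteq\alpha',\,|\alpha|=r}w_c(\Lambda(\alpha))=w_c(\Lambda(\alpha')). \tag{4}
$$

Write the Hoeffding decomposition as $g(h_\alpha)=\sum_{\alpha'\subseteq\alpha}\phi_{\alpha'}$. The term $\phi_{\alpha'}$ depends only on the donors in $\alpha'$, has mean zero in each of them, and is the same for every $\alpha\supseteq\alpha'$. Let $b_{\alpha'}$ be the fraction of $r$-sets that contain $\alpha'$. By (4),

$$
g(B)=\sum_{\alpha'}b_{\alpha'}\phi_{\alpha'},\qquad V_c(g)=\sum_{\alpha'}w_c(\Lambda(\alpha'))\,b_{\alpha'}\phi_{\alpha'} .
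$$

The operator $\prod_{a\in\Lambda}(1-\mathbb E_{I_a})\prod_{a\notin\Lambda}\mathbb E_{I_a}$ fixes $\phi_{\alpha'}$ when $\Lambda(\alpha')=\Lambda$, and annihilates it otherwise. Thus

$$
V_c(g)=\sum_{\Lambda\subsetneq\{0,\dots,r\}}w_c(\Lambda)\prod_{a\in\Lambda}(1-\mathbb E_{I_a})\prod_{a\notin\Lambda}\mathbb E_{I_a}\ g(B).
$$

The product expands into $2^{|\Lambda|}$ terms of the form $\pm g(\mathbb E_FB)$. Take norms, sum over $c$, and use $\sum_\Lambda2^{|\Lambda|}\le3^{r+1}$. ∎

The pieces can cancel, so they may be much longer than $g(B)$. The next section removes this difficulty by choosing the sets $I_c$ from the data.

## C. Cohort Trimming under a Variance Bound

### C.1. Blocks and cohorts

Fix an integer $k\ge1$. Set

$$
q=(r+2)(k-1)+1,\qquad \nu=q\tau^2/S,\qquad\text{and assume } S\ge r(r+1)q. \tag{5}
$$

Partition the donors deterministically into $(r+1)q$ blocks whose sizes differ by at most one. Each block has at least $r$ donors, and its size is within a factor two of $S/((r+1)q)$.

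Group the blocks into cohorts $\mathcal Q_0,\dots,\mathcal Q_r$ of $q$ blocks each. For a set $I$ of blocks, $|I|$ counts blocks and $\mathbb E_I$ integrates their donors. Call $I\subseteq\mathcal Q_c$ *admissible* if $|I|\ge2k-1$.

Let $\mathcal G$ be a fixed linear space of affine maps, of dimension at most $d$, where $d\ge1$. Write $A_g$ for the linear part of $g$, and put $\mathcal G_2=\{g\in\mathcal G:\|A_g\|_{\rm op}\le2\}$.

### C.2. Integrating out blocks at small cost

**Lemma 4 (Trimming).** *Fix a cohort $\mathcal Q$ and a nonempty collection $\mathcal D$ of at most $2^r$ donor sets, all disjoint from $\mathcal Q$. Put*

$$
\Phi_g(I)=\max_{F\in\mathcal D}\|g(\mathbb E_{F\cup I}B)\|,\qquad I\subseteq\mathcal Q .
$$

*There is a random variable $\xi\ge0$ with $\mathbb E\xi^k\le2^q$ such that, almost surely, every $g\in\mathcal G_2$ has an admissible $I\subseteq\mathcal Q$ with*

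$$
\Phi_g(I)\le\Phi_g(\emptyset)+C_r\,d\sqrt{\nu\xi}.
$$

*Proof.* In the first three steps, fix $O\subseteq\mathcal Q$ with $|O|>r(k-1)$, and let $I=\mathcal Q\setminus O$.

*Step 1: write each increment as an average of local terms.* For nonempty $R\subseteq O$, let $e$ range over the subsets of $R$ with $\min(r,|R|)$ blocks. Let $R(\alpha)$ be the set of blocks of $R$ met by $\alpha$. Let $p_\alpha$ be the fraction of sets $e$ that contain $R(\alpha)$, so that $p_\alpha\ge|R|^{-|R(\alpha)|}$. Using inverse-probability weights, define

$$
B_{R,e}=\binom Sr^{-1}\sum_\alpha\frac{\mathbf 1\{R(\alpha)\subseteq e\}}{p_\alpha}h_\alpha,\qquad
\zeta_{F,R,e}=\frac{(1-\mathbb E_e)\mathbb E_{F\cup I}B_{R,e}}{|R|}.
$$

The statistic $B_{R,e}$ involves no donor of $R\setminus e$, and its average over $e$ is $B$. Therefore

$$
\operatorname*{avg}_e\zeta_{F,R,e}=\frac{\mathbb E_{F\cup I}B-\mathbb E_{F\cup I\cup R}B}{|R|}. \tag{6}
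$$

The blocks in $e$ hold at most $2S/q$ donors. Give each of these donors mass $|R|$, and give every other donor mass one. The total mass is at most $3S$. When $R(\alpha)\subseteq e$, the factor $1/p_\alpha$ is at most the product of the masses in $\alpha$. So the total weight in $B_{R,e}$ of the tuples containing a given donor of $e$ is at most

$$
\binom Sr^{-1}|R|(3S)^{r-1}\le C_r|R|/S .
$$

Lemma 2 now gives, for all $u$,

$$
\mathbb E_e\langle u,\zeta_{F,R,e}\rangle^2\le C_r\frac{\tau^2}{qS}\|u\|^2=C_r\frac{\nu}{q^2}\|u\|^2. \tag{7}
$$

*Step 2: keep only the relevant directions.* Let $\Pi_{F,R}$ be the orthogonal projector onto

$$
\operatorname{span}\{A_{g'}^*\,g(\mathbb E_{F\cup I\cup R}B):g,g'\in\mathcal G\}.
$$

It has rank at most $d^2$ and does not depend on the donors of $R$. Put

$$
Y(R,e)=\lambda^{-2}\sum_{F\in\mathcal D}\|\Pi_{F,R}\zeta_{F,R,e}\|^2,\qquad \lambda^2=C_rd^2\nu/q^2 .
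$$

By (7), the constant can be chosen so that $\mathbb E_eY(R,e)\le1$. Also, $Y(R,e)$ involves no donor of $R\setminus e$.

*Step 3: obtain a $k$-th moment.* Define

$$
\xi_O=\min_{\emptyset\ne R\subseteq O}\ \operatorname*{avg}_eY(R,e).
$$

Independently of the data, start from $R_1=O$. Draw $e_i$ uniformly among the subsets of $R_i$ with $\min(r,|R_i|)$ blocks, and put $R_{i+1}=R_i\setminus e_i$. Since $|O|>r(k-1)$, the sets $R_1,\dots,R_k$ are nonempty. Consider the product $\prod_{i=1}^kY(R_i,e_i)$.

With the data fixed, average successively over the draws $e_k,\dots,e_1$. Each average contributes at least $\xi_O$, so the result is at least $\xi_O^k$.

With the draws fixed, integrate successively over the donors of $e_k,\dots,e_1$. The factors preceding the $i$-th do not involve the donors of $e_i$. Each integration therefore contributes at most one.

Tonelli's theorem gives $\mathbb E\xi_O^k\le1$. Set $\xi=\max_O\xi_O$, so that $\mathbb E\xi^k\le2^q$.

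*Step 4: choose the trimmed set.* Fix the data, a map $g\in\mathcal G_2$, and a number $\kappa>2\lambda\sqrt\xi$. Let $I$ minimize $\Phi_g(I)-\kappa|I|$ over all subsets of $\mathcal Q$. Suppose that $O=\mathcal Q\setminus I$ has more than $r(k-1)$ blocks.

For every nonempty $R\subseteq O$, minimality gives $\Phi_g(I\cup R)\ge\Phi_g(I)+\kappa|R|>0$. Choose $F$ attaining the maximum in $\Phi_g(I\cup R)$, and let $u$ be the unit vector along $g(\mathbb E_{F\cup I\cup R}B)$. Then

$$
\kappa|R|\le\langle A_g^*u,\ \mathbb E_{F\cup I\cup R}B-\mathbb E_{F\cup I}B\rangle .
$$

The vector $A_g^*u$ lies in the range of $\Pi_{F,R}$ and has norm at most two. By (6) and Jensen's inequality,

$$
\kappa^2\le4\lambda^2\operatorname*{avg}_eY(R,e).
$$

Minimizing over $R$ gives $\kappa^2\le4\lambda^2\xi_O$, a contradiction.

Hence $|I|\ge q-r(k-1)=2k-1$. Comparison with the empty set gives $\Phi_g(I)\le\Phi_g(\emptyset)+q\kappa$. There are finitely many sets $I$, so we may let $\kappa$ decrease to $2\lambda\sqrt\xi$. ∎

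Step 3 averages over orders of the blocks. A union bound over those orders would cost a factorial and lose the logarithmic rate.

## D. Risk Differences without Reference Donors

### D.1. The estimator

A *system* is a tuple $(I_0,\dots,I_r)$ of admissible sets $I_c\subseteq\mathcal Q_c$. Given $g$, choose the system that minimizes $\sum_c\|V_c(g)\|$, breaking ties by a fixed order. Let $B^\beta$ be the complete U-statistic within block $\beta$, and define

$$
\widehat\psi(g)=\sum_{c=0}^r\operatorname*{median}_{\beta\in I_c}\ \langle B^\beta,V_c(g)\rangle. \tag{8}
$$

For an even number of values, the median is the midpoint of the two central ones. The maps $g$ and $-g$ select the same system, so $\widehat\psi(-g)=-\widehat\psi(g)$.

Taking medians over blocks is the median-of-means device; see [3], and [4] for U-statistics.

### D.2. An error proportional to the observed direction

**Proposition 5 (In-sample inner products).** *There is $\xi_{\mathcal G}\ge0$ with $\mathbb E\xi_{\mathcal G}^k\le C_r^k$ such that, almost surely and for all $g\in\mathcal G_2$,*

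$$
|\widehat\psi(g)-\langle K,g(B)\rangle|\le C_r\sqrt{d\nu\xi_{\mathcal G}}\,\Big(\|g(B)\|+d\sqrt{\nu\xi_{\mathcal G}}\Big). \tag{9}
$$

*Proof.* We take $\xi_{\mathcal G}$ to be the maximum over two finite lists of variables.

For each $c$ and each fixed choice of admissible $I_0,\dots,I_{c-1}$, apply Lemma 4 to $\mathcal Q_c$, with $\mathcal D$ the collection of their unions. The resulting variables form the first list. Their $k$-th moments sum to at most $(r+1)2^{(r+1)q}$.

For each fixed system and each $c$, let $\Pi$ project onto $\{V_c(g):g\in\mathcal G\}$. This projector has rank at most $d$ and involves no donor of $I_c$. Conditional on the donors outside $I_c$, the variables

$$
Y_\beta=\frac{\|\Pi(B^\beta-K)\|^2}{2r^2(r+1)d\nu},\qquad\beta\in I_c,
$$

are independent. They have mean at most one, by Lemma 2 with $\omega(s)=r/m$ for a block of size $m$. The minimum of any $k$ of them has $k$-th moment at most one, because its $k$-th power is at most their product. These minima form the second list, which has at most $(r+1)2^{(r+2)q}$ members.

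Since $q\le(r+2)k$, we obtain $\mathbb E\xi_{\mathcal G}^k\le C_r^k$.

Now fix $g\in\mathcal G_2$. Apply Lemma 4 successively to $\mathcal Q_0,\dots,\mathcal Q_r$, each time with the unions of the sets already chosen. Each application raises the maximum of $\|g(\mathbb E_FB)\|$ over those unions by at most $C_rd\sqrt{\nu\xi_{\mathcal G}}$. By Lemma 3, the resulting system satisfies

$$
\sum_c\|V_c(g)\|\le C_r\Big(\|g(B)\|+d\sqrt{\nu\xi_{\mathcal G}}\Big). \tag{10}
$$

The system selected in (8) minimizes the left side, so it satisfies (10) too.

In that system, fewer than $k$ blocks of $I_c$ have $Y_\beta>\xi_{\mathcal G}$. Since $|I_c|\ge2k-1$, a strict majority satisfy

$$
|\langle B^\beta-K,V_c(g)\rangle|\le C_r\sqrt{d\nu\xi_{\mathcal G}}\,\|V_c(g)\| .
$$

The median obeys the same bound. Sum over $c$ and use (3) and (10). ∎

Proposition S23 of [1] estimates this inner product with new reference donors. Inequality (9) needs none.

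## E. Joint Calibration of Path and Weight

### E.1. Two decision rules

Let $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_M$ be a fixed family of affine maps whose linear parts have operator norm at most one. Suppose each $\mathcal F_j$ lies in an affine space of dimension at most $D$. The intercepts are unrestricted.

Take any nonempty finite list $(f_i)$ from $\mathcal F$. The list may depend measurably on the data. Put

$$
y_i=f_i(B),\qquad\widehat\Delta_{il}=\|y_i\|^2-\|y_l\|^2-2\widehat\psi(f_i-f_l).
$$

The matrix $\widehat\Delta$ is antisymmetric. For a probability vector $\theta$, define

$$
y_\theta=\sum_i\theta_iy_i,\qquad\mathcal V(\theta)=\sum_i\theta_i\|y_i-y_\theta\|^2,
$$

$$
\Psi(\theta,l)=\sum_i\theta_i\Big(\widehat\Delta_{il}+\tfrac12\|y_i-y_l\|^2\Big)-\mathcal V(\theta).
$$

The *aggregate* is $y_{\widehat\theta}$, where $\widehat\theta$ is the least-norm minimizer of $\max_l\Psi(\theta,l)$. The *selection* is $y_{\widehat\imath}$, where $\widehat\imath$ is the first minimizer of $\max_l\widehat\Delta_{il}$.

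The first rule adapts Q-aggregation [5, 6] to pairwise comparisons. The second has the minimax form used in [7].

### E.2. The general oracle inequality

**Theorem 6 (Affine functions of a U-statistic).** *Assume W and (5). There is a random variable $\eta\ge0$, not depending on the list $(f_i)$, with*

$$
\big(\mathbb E\eta^{2k}\big)^{1/k}\le C_r(D+1)^{3/2}\,\frac{k\tau^2}{S}\,M^{2/k}, \tag{11}
$$

*such that almost surely*

$$
\|y_{\widehat\theta}-K\|^2\le\min_i\|y_i-K\|^2+\eta^2, \tag{12}
$$

$$
\|y_{\widehat\imath}-K\|\le\min_i\|y_i-K\|+3\eta. \tag{13}
$$

*Proof.* For each pair $(j,j')$, the differences $\mathcal F_j-\mathcal F_{j'}$ lie in a linear space of dimension at most $d=2D+1$. Their linear parts have norm at most two. Let $\xi^*$ be the largest of the $M^2$ variables supplied by Proposition 5, and set $\eta^2=C_rd^{3/2}\nu\xi^*$. This gives (11).

Write $x_i=\|y_i-K\|$. With the constant in $\eta$ large enough, (9) gives, for all $i,l$,

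$$
\big|\widehat\Delta_{il}-(x_i^2-x_l^2)\big|\le\eta\|y_i-y_l\|+\tfrac12\eta^2. \tag{14}
$$

*The aggregate.* The function $\mathcal V$ is concave and equals $\frac12\sum_{i,l}\theta_i\theta_l\|y_i-y_l\|^2$. Thus $\sum_l\theta'_l\Psi(\theta,l)$ is convex in $\theta$ and linear in $\theta'$. By antisymmetry it vanishes at $\theta=\theta'$. The minimax theorem on the simplex therefore gives $\max_l\Psi(\widehat\theta,l)\le0$. For every $l$,

$$
\begin{aligned}
\|y_{\widehat\theta}-K\|^2-x_l^2
&=\sum_i\widehat\theta_i(x_i^2-x_l^2)-\mathcal V(\widehat\theta)\\
&\le\sum_i\widehat\theta_i\Big(x_i^2-x_l^2-\widehat\Delta_{il}-\tfrac12\|y_i-y_l\|^2\Big)\\
&\le\sup_{t\ge0}\Big(\eta t-\tfrac12t^2\Big)+\tfrac12\eta^2=\eta^2 .
\end{aligned}
$$

*The selection.* Let $*$ be an index minimizing $x_i$. By (14) and the triangle inequality,

$$
\widehat\Delta_{*l}\le(x_l+x_*)(\eta-x_l+x_*)+\tfrac12\eta^2\le(2x_*+\eta)\eta+\tfrac12\eta^2 .
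$$

The second step holds because the product is nonpositive unless $x_*\le x_l\le x_*+\eta$. By definition, $\widehat\Delta_{\widehat\imath*}\le\max_l\widehat\Delta_{*l}$. Another use of (14) yields

$$
(x_{\widehat\imath}+x_*)(x_{\widehat\imath}-x_*-\eta)\le2\eta x_*+2\eta^2 .
$$

This fails if $x_{\widehat\imath}>x_*+3\eta$, which proves (13). ∎

### E.3. The trajectory target

Return to Section A.1, and take $\mathcal F_\pi=\{f_{\pi,\rho}:0\le\rho\le1\}$. Fix $\varepsilon>0$. For each path, use a grid of weights that contains $0$ and $1$ and is fine enough that consecutive values $f_{\pi,\rho}(B)$ are within distance $\varepsilon$.

Let $\widehat K$ be the projection of the aggregate onto $\mathcal C$. Let $\widetilde K$ be the projection of the selection onto $\mathcal C_{\widehat\pi}$, where $\widehat\pi$ is its path. Denote the best realized candidate loss by

$$
\mathcal L^*=\min_{\pi,\ 0\le\rho\le1}\|f_{\pi,\rho}(B)-K\|_N^2 .
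$$

**Theorem 7 (Full-sample calibration over all paths).** *Let $S\ge6$, let $k$ be an integer with $1\le k\le(S+18)/24$, and let $\tau$ satisfy Assumption W. For an absolute constant $C$, put $\gamma_k=Ck\tau^2M^{2/k}/S$. Then*

$$
\mathbb E\|\widehat K-K\|_N^2\le R^*+\gamma_k+\varepsilon^2, \tag{15}
$$

$$
\big(\mathbb E\|\widetilde K-K\|_N^2\big)^{1/2}\le\sqrt{R^*}+3\sqrt{\gamma_k}+\varepsilon. \tag{16}
$$

*The following statements hold with an absolute constant $C'$.*

1. *If $S\ge24\log(2M)+6$, then $k=\lceil\log(2M)\rceil$ gives $\gamma_k\le C'\tau^2\log(2M)/S$.*
2. *For every $S\ge6$, the largest permitted $k$ gives $\gamma_k\le C\tau^2M^{58/S}$.*
3. *If $0<\delta\le1/2$, $S\ge24\log(M/\delta)+6$ and $k=\lceil\log(M/\delta)\rceil$, then with probability at least $1-\delta$,*

$$
\|\widehat K-K\|_N^2\le\mathcal L^*+C'\,\frac{\tau^2\log(M/\delta)}S+\varepsilon^2 .
$$

*Proof.* Apply Theorem 6 with $r=2$ and $D=1$. Condition (5) becomes $S\ge24k-18$.

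On each segment, the point nearest to $K$ is either an endpoint, which belongs to the grid, or the foot of a perpendicular. In both cases the grid raises the minimum squared loss by at most $\varepsilon^2$.

Projection onto $\mathcal C$ does not increase the distance to $K$. Projection onto $\mathcal C_\pi$ does not increase the distance to $K_\pi$. For every matrix $A$ with $W_\pi AW_\pi=A$, the squared distances to $K$ and $K_\pi$ differ by $c_\pi$. Hence

$$
\|\widehat K-K\|_N^2\le\mathcal L^*+\eta^2+\varepsilon^2,\qquad
\|\widetilde K-K\|_N\le\sqrt{\mathcal L^*}+3\eta+\varepsilon .
$$

Since $\mathbb E\mathcal L^*\le R^*$ and $\mathbb E\eta^2\le\gamma_k$, this proves (15). Minkowski's inequality proves (16).

Statement 1 uses $M^{2/k}\le e^2$. For statement 2, the largest $k$ satisfies $k\le S\le24k+5\le29k$. For statement 3, Markov's inequality and (11) give $\mathbb P(\eta^2>\delta^{-1/k}\gamma_k)\le\delta$, and $(M^2/\delta)^{1/k}\le e^2$. ∎

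One remainder now replaces all three losses listed in Section A.2, and it contains no total variance. For example, let the problems be uncorrelated, and hold $T$, $L$ and $S\ge6$ fixed. Lemma 1 gives $\gamma_k=O(1/n)$. Both targets then have risk at most $R^*+o(1)$ as $n\to\infty$ and $\varepsilon\to0$. The calibration radius in [1, Theorem S9] does not decrease with $n$.

The target $\widehat K$ may mix paths, while $\widetilde K$ is compatible with a single path. If the path is supplied independently, as in [1, Theorem S21], take $M=k=1$ and project the aggregate onto $\mathcal C_\pi$. That target is path-compatible and has remainder $C\tau^2/S+\varepsilon^2$.

## F. Lower Bounds within the Trajectory Model

Assume that $P$ fixes some vector $u\in\{-1,1\}^n$. This holds for $P=I$, and for centering when $n$ is even. Both constructions take $p=1$ and $Z=z\otimes u$, where $z\in[-1,1]^T$ has independent entries.

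With $\mu=\mathbb Ez$, we have $K=\mu\mu^\top\otimes uu^\top$ and $\|A\otimes uu^\top\|_N=\|A\|_F/T$. By Lemma 1, Assumption W holds if every entry of $z$ has variance at most $T\tau^2$.

### F.1. The cost of an unknown path

**Theorem 8 (Minimax remainder).** *Let $3\le L\le T/2$, $S\ge2$ and $0<\tau\le1/(2T)$. There are a warm start and a finite family of donor laws, each satisfying Section A.1, Assumption W and $R^*=0$, such that every estimator $\overline K$ obeys*

$$
\max\ \mathbb E\|\overline K-K\|_N^2\ \ge\ \frac{L\tau^2}{112}\Big[(T/L)^{1/(2S)}-1\Big]\ \ge\ \frac{\tau^2\log M}{550\,S}. \tag{17}
$$

*The maximum is over that family.*

*Proof.* Put $\ell=\lfloor(L-1)/2\rfloor\ge L/4$ and $J=\lceil T/L\rceil\ge2$. Then

$$
\ell(J+1)\le(L-1)T/L\le T-2 .
$$

Divide the first $\ell(J+1)$ windows into $\ell$ runs of length $J+1$. In each run, mark one of the last $J$ windows.

Let $\chi=J^{1/(2S)}-1$. Choose $\vartheta\in(0,1/2)$ with $\vartheta(1-\vartheta)=1/(4+\chi)$, and put $b=\tau\sqrt{T(4+\chi)}$. Since $4+\chi\le3+J\le T$, we have $b\le1/2$.

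Set $z_t=\frac12+b\epsilon_t$. Here $\epsilon_t$ is Bernoulli with mean $1-\vartheta$ at marked windows and mean $\vartheta$ elsewhere. Every $z_t$ lies in $[1/2,1]$ and has variance $T\tau^2$. The squared gap between the two possible means is $b^2(1-2\vartheta)^2=T\tau^2\chi$.

For steps $2,4,\dots,2\ell$, let the warm-start state be $u$ times the marked mean. For all other steps, use $u$ times the unmarked mean. Assign step $2i$ to the $i$-th marked window, and fill the gaps with the odd steps. If $L$ is even, give step $L$ the final window. This is a valid path with $G^0_\pi=K$, so $R^*=0$.

Suppose two markings differ in $m$ runs. We have

$$
\mu\mu^\top-\mu'\mu'^\top=\operatorname{sym}\big((\mu+\mu')(\mu-\mu')^\top\big),
$$

and every entry of $\mu+\mu'$ is at least one. Therefore

$$
\|K-K'\|_N^2\ge\frac{\|\mu+\mu'\|^2\|\mu-\mu'\|^2}{2T^2}\ge\tau^2\chi m. \tag{18}
$$

Draw the marks independently and uniformly. Within one run, let $\Gamma_j$ be the likelihood ratio of position $j$ against the law with no mark. Under the latter law, $\mathbb E_0\Gamma_j^2=(1+\chi)^S=\sqrt J$. Other runs carry no information about this position. Any rule therefore identifies it with probability at most

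$$
J^{-1}\mathbb E_0\max_j\Gamma_j\le J^{-1}\Big(\sum_j\mathbb E_0\Gamma_j^2\Big)^{1/2}=J^{-1/4}<6/7 .
$$

Decode $\overline K$ to the nearest kernel in the family. This at most doubles its distance from $K$, and the decoded marking is wrong in at least $\ell/7$ runs on average. By (18), the average risk of $\overline K$ is at least $\tau^2\chi\ell/28$. This proves the first inequality.

The second follows from $e^x-1\ge x$ and $\log M\le L\log(eT/L)\le2.45\,L\log(T/L)$. ∎

In this parameter range, statement 1 of Theorem 7 is optimal up to an absolute constant. For $L=3$ and fixed $S$, the middle term of (17) grows like $\tau^2M^{1/(4S)}$. A power of $M$ with exponent of order $1/S$, as in statement 2, is therefore necessary.

### F.2. The cost of committing to one path

Selection is known to be worse than aggregation in Gaussian models; see [6, Section 3] and the references there. The same obstruction applies to every path-compatible target.

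**Proposition 9 (Single-path targets).** *Let $T=3$, $L=2$, $S\ge2$ and $0<\tau\le1/\sqrt3$, with any warm start. There are two donor laws satisfying Section A.1 and Assumption W such that every estimator with values in $\bigcup_\pi\mathcal C_\pi$ obeys, under one of them,*

$$
\mathbb E\|\overline K-K\|_N^2-R^*\ge\frac{\tau}{7\sqrt S}-\frac{3\tau^2}{S}.
$$

*Proof.* Put $b=\sqrt3\,\tau$. Let $z=(-1,z_2,1)$, where $z_2\in\{-b,b\}$ has mean $x=\pm b/(2\sqrt S)$.

The two paths give $\|Q_\pi\mu\|^2=1+(x-1)^2/2$ and $\|Q_\pi\mu\|^2=1+(x+1)^2/2$. Since $c_\pi=(\|\mu\|^4-\|Q_\pi\mu\|^4)/9$, their floors differ by

$$
2|x|(3+x^2)/9\ge2|x|/3 .
$$

The sign of $x$ determines which floor is smaller.

The squared Hellinger affinity of the two samples is $(1-1/(4S))^S\ge3/4$, so their total variation distance is at most $1/2$. Under one of the laws, the worse path is therefore chosen with probability at least $1/4$. Every element of $\mathcal C_\pi$ has loss at least $c_\pi$. The risk under that law is thus at least

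$$
\min_\pi c_\pi+|x|/6\ge\min_\pi c_\pi+\tau/(7\sqrt S).
$$

In the $3\times3$ factor of $B$, four entries have variance at most $b^2/S$. The central entry has variance at most $4b^4/S$ by Lemma 2, and the others are constant. Taking $\rho=1$ gives

$$
R^*\le\min_\pi c_\pi+8b^2/(9S)\le\min_\pi c_\pi+3\tau^2/S .
$$

Subtracting the two bounds completes the proof. ∎

Consequently, no single-path rule can replace the root-risk bound (16) by the additive bound (15).

## G. Earlier Results and Remaining Limits

### G.1. The closest guarantees

Bellec [6, Theorem 2.1] proves the realized-loss inequality for finitely many affine estimators, with remainder of order $\sigma^2\log(M/\delta)$, under i.i.d. Gaussian noise. Section 6 of that paper treats i.i.d. sub-Gaussian coordinates and variance misspecification. Peng [8] obtains the optimal convex-aggregation rates under i.i.d. sub-Gaussian errors.

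Given order $\log(M/\delta)$ replicates, Theorem 6 attains Bellec's form of guarantee for U-statistics of every order. It needs only Assumption W and allows arbitrary unknown dependence between coordinates. Our passage from (14) to (12) follows the Q-aggregation argument. The new ingredients are Lemmas 3 and 4, which make (14) available in this setting.

Utpala and Sriperumbudur [9] shrink Hilbert-valued U-statistics toward one fixed target. Under Bernstein moment conditions, they prove an $O(S^{-2})$ excess risk as $S\to\infty$ at a fixed law. Our bound is finite-sample, uniform over laws, and covers many targets and projections. It does not imply their pointwise rate.

Blanchard, Fermanian and Marienwald [10] combine independent empirical means under Gaussian, boundedness or fourth-moment assumptions. Jing et al. [11, Theorem 2.2] obtain an operator-norm remainder for one shrinkage direction with Gaussian data. The robust selection method of [7] compares estimators trained on subsamples, whereas our comparator uses the complete sample.

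### G.2. What is not established

The theorems concern a new procedure and give no improved guarantee for the plug-in weight of [1]. The constants are large and have not been optimized, so no useful numerical certificate is claimed for the 18-donor design of [1]. The upper and lower exponents for small $S$ agree only in order. The high-probability procedure depends on $\delta$ through $k$. All results bound kernel-estimation error, and none bounds the task accuracy of a trained student.

## References

[1] "RELAY: Risk-calibrated human neural trajectory distillation for visual reasoning," supplementary material, planning edition.

[2] B. Efron and C. Stein, "The jackknife estimate of variance," *Annals of Statistics*, vol. 9, pp. 586–596, 1981.

[3] G. Lugosi and S. Mendelson, "Risk minimization by median-of-means tournaments," arXiv:1608.00757, 2016.

[4] E. Joly and G. Lugosi, "Robust estimation of U-statistics," arXiv:1504.04580, 2015.

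[5] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Annals of Statistics*, vol. 40, pp. 1878–1905, 2012.

[6] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Annals of Statistics*, vol. 46, pp. 30–59, 2018.

[7] J. Kwon, G. Lecué, and M. Lerasle, "A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning," arXiv:1812.02435, 2018.

[8] J. Peng, "Optimal rates for aggregation of affine estimators," arXiv:2609.07166, 2026.

[9] S. Utpala and B. K. Sriperumbudur, "Shrinkage estimation of higher order Bochner integrals," arXiv:2207.06357, 2022.

[10] G. Blanchard, J.-B. Fermanian, and H. Marienwald, "Estimation of multiple mean vectors in high dimension," arXiv:2403.15038, 2024.

[11] W. Jing, X. Chen, Y. Duan, K. Wang, and Y. Zhang, "Tuning-free covariance-aware sequential shrinkage for multi-source estimation," arXiv:2606.30615, 2026.
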